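# THE NORMAL FORM OF MASKED SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax head on a connected undirected graph is known to split uniquely into a metric term, a circulation, and a key bias. That result excludes causal attention. We extend it to every mask, and then determine when the visible attention weights fix the three coordinates of the unmasked head. Our answer is complete for chordal masks, which include causal, sliding-window, tree, and cache-eviction masks. Two query–key systems of the same dimension induce the same head on $V$ tokens exactly when they are related by $O(V^2)$ explicit gauge moves. The normal form is unique in that dimension exactly when every separator of the mask contains spanning queries or affinely spanning keys. Neither statement assumes genericity, and neither holds on a larger hereditary class of masks. In general position we also find the dimension of the ambiguity and every hidden logit that can be recovered. For head dimension $d$ and $V>2d$, a causal mask hides exactly $d^2$ parameters, and the sharp window length for recovery is $2d+1$.

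## 1 INTRODUCTION

Attention in a language model is usually restricted by a mask. A query may see the preceding tokens, a recent window together with a few sink tokens (Xiao et al., 2024), or whatever remains in a cache. Geometric descriptions of attention, however, compare the weight from $i$ to $j$ with the weight from $j$ to $i$. Anonymous (2027, Theorem 3.4) proves that a head on a connected undirected graph with self-loops can be written in exactly one way as

$$A=\operatorname{softmax}(\log K+\zeta+1\beta^\top),$$

with a centered symmetric term $\log K$, a divergence-free circulation $\zeta$, and a centered key bias $\beta$. On the complete graph, that paper also expresses the three terms through the tokens and the query–key weights. The cycle affinities of Candanedo (2026) likewise use both directions of each edge. Lee (2026) studies row-centered causal logits, but the rank bound there concerns the full logit matrix, including the entries that the mask removes.

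Recovering those entries is a low-rank completion problem modulo row constants. Kaashoek & Woerdeman (1988) characterize unique minimal-rank completions of triangular patterns, and Woerdeman (1989; 1993) treats minimal-rank completions of triangular and banded patterns. Wang (2022) gives an exact uniqueness criterion for staircases. For generic data, Singer & Cucuringu (2010) and Király et al. (2015) use methods from rigidity theory. Chordal bipartite patterns were studied by Cohen et al. (1989) and Bernstein et al. (2020), whose subject is the value of the least rank. We ask how the different completions are related and when there is only one. To our knowledge, neither question had been answered for general chordal bipartite patterns.

This paper makes four contributions. **(1)** We remove symmetry, connectivity, and self-loops from the hypotheses of the normal form (Theorem 3.1). **(2)** For chordal masks we classify all normal forms of a given head dimension, characterize uniqueness, and count the free parameters in general position (Theorem 3.2, the main result). **(3)** We show that chordality cannot be relaxed (Proposition 3.3). **(4)** We decide which individual logits are recoverable in general position (Theorem 4.1), and derive sharp thresholds for windows, sinks, and heads with shared keys (Corollary 4.2).

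## 2 THE PROBLEM SETTING

A *mask* is a set $\Omega\subseteq[V]\times[V]$ such that each query $i$ sees a nonempty set of keys $\Omega_i=\{j:(i,j)\in\Omega\}$. Pairs outside $\Omega$ are *hidden*. A *head* on $\Omega$ is a row-stochastic matrix with support $\Omega$, and $\operatorname{softmax}_\Omega$ denotes the row-wise softmax over visible entries. Put $P=I-\frac1V11^\top$.

A *normal form* of a head $A$ consists of two $V\times V$ matrices and a vector with

$$A=\operatorname{softmax}_\Omega(\log K+\zeta+1\beta^\top),$$

$$(\log K)^\top=\log K,\quad \zeta^\top=-\zeta,\quad (\log K)1=\zeta1=0,\quad 1^\top\beta=0. \tag{1}$$

Its *rank* is the rank of $\log K+\zeta+1\beta^\top$. Without a further condition, the circulation of a causal head carries no information.

**Proposition 2.1.** *Suppose $\Omega$ never contains both $(i,j)$ and $(j,i)$ for $i\ne j$. Then every skew-symmetric $\zeta$ with $\zeta1=0$ occurs in a normal form of every head on $\Omega$.*

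**Query–Key Systems.** The condition supplied by the architecture is the head dimension. A *system* $p$ of dimension $d\ge1$ is a list of queries $q_i\in\mathbb R^d$ and keys $k_j\in\mathbb R^d$. It has scores $a_{ij}=\langle q_i,k_j\rangle$ and *induces* $A=\operatorname{softmax}_\Omega a$. Scale factors and rotary position embeddings can be absorbed into the vectors.

We represent query $i$ by the affine function $h_i(y)=\langle q_i,y\rangle-\log\sum_{j\in\Omega_i}e^{a_{ij}}$. A system inducing $A$ is then the same thing as a list of points $k_j$ and affine functions $h_i$ with

$$h_i(k_j)=\log A_{ij}\qquad\text{for }(i,j)\in\Omega. \tag{2}$$

Its *logits* $L_{ij}=h_i(k_j)$ are defined on hidden pairs as well.

**Proposition 2.2.** *The normal forms of $A$ of rank at most $d$ are exactly the triples*

$$\mathcal N(p)=\big(\operatorname{sym}PaP,\ \operatorname{skew}PaP,\ \tfrac1VPa^\top1\big),$$

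*where $p$ ranges over the systems of dimension $d$ inducing $A$. Two such systems have the same normal form if and only if they have the same logits.*

Consider a dot-product score $a=FWF^\top$, with centered tokens $H=PF$, centroid $\bar f$, and $S=\operatorname{sym}W$, $B=\operatorname{skew}W$. Substitution gives

$$\mathcal N(p)=(HSH^\top,\ HBH^\top,\ HW^\top\bar f). \tag{3}$$

These are the coordinates that Anonymous (2027, Corollary 3.6) obtains on the complete graph.

A system is in *general position* if any $d$ or fewer queries are linearly independent and any $d+1$ or fewer keys are affinely independent. When the query and key projections have rank $d$, this holds for almost every $F$.

**Mask Geometry.** Let $\Gamma$ be the bipartite graph whose vertices are the queries and the keys, with edge set $\Omega$. For a vertex set $U$, let $\partial U$ be the set of vertices outside $U$ that have a neighbor in $U$. A vertex set $\Sigma$ *separates* a query from a key if they lie in different components of $\Gamma-\Sigma$. A *separator* is a set, possibly empty, that separates some query from some key.

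We call $\Omega$ *chordal* if $\Gamma$ has no induced cycle of length six or more, that is, if $\Gamma$ is chordal bipartite (Golumbic & Goss, 1978).

**Proposition 2.3.** *If the queries can be ordered so that each key is seen by an interval of queries, then $\Omega$ is chordal.*

This covers causal, prefix, packed-document, and sliding-window masks, with or without sinks. It also covers every eviction policy under which a key never returns to the cache. Ancestor masks on trees satisfy the condition in depth-first order.

Chordality can be restated in terms of key sets. A *cycle* in a set family consists of distinct points $v_1,\dots,v_n$, with $n\ge3$, and members $E_1,\dots,E_n$ such that $E_t\cap\{v_1,\dots,v_n\}=\{v_t,v_{t+1}\}$, with indices modulo $n$. A family without cycles is *totally balanced*. Thus $\Omega$ is chordal exactly when $\{\Omega_i\}$ is totally balanced. For a chordal mask, we fix any inclusion-maximal totally balanced family $\mathcal F$ of nonempty key sets that contains every $\Omega_i$.

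## 3 THE NORMAL FORM OF MASKED ATTENTION

**An Orthogonal Parameterization.** One way to select a normal form is to make the interaction $\log K+\zeta$ vanish on hidden pairs. This works for every mask.

**Theorem 3.1.** *Let $\Omega$ be any mask, and let $\Gamma$ have $c$ components. Every head on $\Omega$ has exactly one normal form in which $\log K+\zeta$ vanishes outside $\Omega$ and $\beta$ sums to zero over the keys of each component. The three terms are Frobenius-orthogonal. The coordinates give a diffeomorphism from the heads on $\Omega$ onto a vector space, in which $(\log K,\zeta)$ accounts for $|\Omega|-2V+c$ dimensions and $\beta$ for $V-c$.*

For a connected undirected graph with self-loops, $c=1$ and both matrices vanish outside $\Omega$. This is the normal form of Anonymous (2027, Theorem 3.4). The extension is elementary, and uses the projection familiar from log-linear models for incomplete tables (Bishop et al., 1975).

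Under a mask these coordinates need not agree with (3). They can report circulation for a symmetric score (Section 5). To recover (3), we must understand all the normal forms of rank at most $d$.

**Hinges and Slides.** An invertible affine map $\phi$ of $\mathbb R^d$ acts on keys by $k\mapsto\phi(k)$ and on queries by $h\mapsto h\circ\phi^{-1}$. We use two gauge moves.

- A *hinge* applies $\phi$ to the vertices in a set $U$, where $\phi$ fixes every vertex of $\partial U$. It is *global* if $U$ contains all vertices. It is *simple* if $\phi(y)=y+\ell(y)u$ for an affine function $\ell$ and a vector $u$.
- A *slide* replaces one $h_i$ by an affine function with the same values on the keys in $\Omega_i$.

Both moves are reversible and preserve (2). For a hinge, this is because each edge has both ends in $U\cup\partial U$ or both ends outside $U$. Hinges are analogous to the partial reflections of Hendrickson (1992).

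Call a vertex set *loose* if its queries do not span $\mathbb R^d$ and its keys do not affinely span $\mathbb R^d$. A map $\phi$ fixes $h_i$ exactly when $\phi(y)-y\perp q_i$ for all $y$. Hence only a loose set can be fixed by a map other than the identity.

**Theorem 3.2.** *Let $\Omega$ be chordal, and let $p$ be any system of dimension $d$ inducing $A$.*

1. *A system of dimension $d$ induces $A$ if and only if it can be reached from $p$ by hinges and slides. At most $\binom V2$ simple hinges, one global hinge, and $V$ slides are needed.*
2. *The triple $\mathcal N(p)$ is the only normal form of $A$ of rank at most $d$ if and only if $p$ has no loose separator.*
3. *Suppose $p$ is in general position and $V\ge d+2$. Let $\nu(C)$ be the number of queries that see all of $C$. The normal forms of $A$ that come from systems of dimension $d$ in general position form a manifold diffeomorphic to a nonempty open subset of $\mathbb R^\delta$, where*

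$$\delta=\sum_{C\in\mathcal F,\ |C|=d+2}\big(d-\nu(C)\big)_++\sum_i\big(d+1-|\Omega_i|\big)_+. \tag{4}$$

Parts 1 and 2 allow repeated keys, zero queries, and a dimension $d$ larger than necessary. The complete mask has no separators, so part 2 contains the known uniqueness on the complete graph. For every other chordal mask, it says exactly when the attention weights and the head dimension determine the metric, circulation, and bias in (3).

The proof of part 1 compares the affine relations among the keys of two systems, working upward through $\mathcal F$. At the first disagreement, one hinge gives one system the relation that it lacks. Chordality ensures that this hinge preserves every agreement obtained earlier.

A *submask* is obtained by keeping equally many queries and keys, such that each retained query still sees a key. Submasks of chordal masks are chordal.

**Proposition 3.3.** *Every mask that is not chordal has a submask on which parts 1 and 2 of Theorem 3.2 both fail, already for $d=1$.*

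Chordal masks are therefore the largest class closed under submasks on which either statement holds.

## 4 APPLICATIONS OF THE NORMAL FORM

**Recoverable Logits.** The first query of a causal head sees only one key, so a loose separator exists whenever $V\ge2$. The next result locates the resulting ambiguity. We call a quantity *determined* if it has the same value for all systems of dimension $d$ inducing the given attention weights. Here the numbers of queries and keys may differ.

**Theorem 4.1.** *Let $\Omega$ be chordal, let $p$ be a system of dimension $d$, and let $(i,j)$ be hidden.*

1. *If no loose set separates query $i$ from key $j$, then $L_{ij}$ is determined.*
2. *If $p$ is in general position, then $L_{ij}$ is determined if and only if every set separating $i$ from $j$ contains at least $d$ queries or at least $d+1$ keys. Otherwise, a single hinge can give $L_{ij}$ any real value, with at most one exception.*

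**Windows, Sinks, and Shared Keys.** For a set $T$ of positions, the *normal form on $T$* is the triple of Proposition 2.2 computed from the score block $a_{T\times T}$. For a dot-product head it is (3) for the tokens in $T$. Consider a causal window of length $w\ge1$ with $s\ge0$ sinks:

$$\Omega_i=\{j\le i:\ j\le s\ \text{ or }\ j>i-w\}. \tag{5}$$

We allow $g\ge1$ heads to share their keys, as in grouped-query attention. Together they form one system with $g$ queries at each position.

**Corollary 4.2.** *Let such a system be in general position under the mask (5), and put $m=\lceil d/g\rceil$. Let $|T|\ge2$ and $\max T>s$. The normal form on $T$ of any one head is determined by the $g$ masked heads if and only if*

$$w\ge m,\qquad w+s\ge d+m+1,\qquad T\subseteq\{d+1,\dots,V-m+1\}.$$

For one head without sinks, the threshold is $w=2d+1$. At this length the normal form is determined on all but $2d-1$ tokens, however long the sequence is. With a window one token shorter, it is determined on no pair of tokens.

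Above the threshold, the visible weights also decide whether the unmasked head on $T$ is purely diffusive, since this is equivalent to $\zeta=0$ (Anonymous, 2027, Corollary 3.5). Proposition 2.1 shows that the head dimension is essential for this conclusion.

**Corollary 4.3.** *For a single head in general position under the full causal mask, with $V\ge2d+1$, the dimension in (4) is $\delta=d^2$.*

## 5 EXAMPLES

The following exact calculations use the causal mask and $d=1$. Scores in each row are measured relative to the first key.

**Spurious circulation.** Take $q=k=(0,1,2)$. The score is symmetric, so $\mathcal N(p)$ has $\zeta=0$. Theorem 3.1 instead gives

$$\log K+\zeta=\frac14\begin{pmatrix}0&0&0\\1&-1&0\\-1&1&0\end{pmatrix},\qquad \zeta_{21}=\frac18.$$

**Recovered circulation.** Let $V=4$, and let the visible scores in rows $2,3,4$ be $(0,1)$, $(0,2,4)$, and $(0,4,8,12)$. The last row forces equally spaced keys, so $a_{23}=2$, $a_{24}=3$, and $a_{34}=6$. On $T=\{2,3,4\}$ the circulation is $\zeta_{23}=\zeta_{34}=\zeta_{42}=-1/6$. It is determined although no pair of distinct tokens is visible in both directions.

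**Failure of continuity.** Take $k=(0,\varepsilon,1)$ and $q=(1,1/\varepsilon,1)$. The masked heads converge to a head as $\varepsilon\to0$, but every rank-one normal form has hidden score $a_{23}=1/\varepsilon$. No selection of normal forms can therefore be both continuous, as in Theorem 3.1, and of least rank.

## 6 CONCLUSION

The orthogonal normal form exists uniquely under every mask. Under a chordal mask, hinges and slides account for all ambiguity at a fixed head dimension, and loose separators are the only obstruction to recovering the unmasked coordinates. These results concern exact attention weights, and the last example shows that recovery can be ill-conditioned. They use no knowledge of the tokens, which could reduce the ambiguity further. We do not classify the gauge freedom of masks that are not chordal.

## A OMITTED STATEMENTS AND PROOFS

Throughout, a set of queries *spans* if it spans $\mathbb R^d$ linearly, and a set of keys *spans* if it spans $\mathbb R^d$ affinely.

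### A.1 Section 2

*Proof of Proposition 2.1.* By the hypothesis on $\Omega$, there is a symmetric matrix $X$ with $X_{ij}=\log A_{ij}-\zeta_{ij}$ on $\Omega$. The triple $(PXP,\zeta,\frac1VPX1)$ satisfies (1). Its sum is $XP+\zeta$, which differs from $X+\zeta$ by row constants. ∎

*Proof of Proposition 2.2.* The triple $\mathcal N(p)$ satisfies (1) and has sum $aP$. This matrix has rank at most $d$ and differs from $a$ by row constants.

Conversely, let $X$ be the sum of a normal form of rank at most $d$. By (1), we have $XP=X$, $PX=\log K+\zeta$, and $X^\top1=V\beta$. Any factorization $X_{ij}=\langle q_i,k_j\rangle$ in $\mathbb R^d$ therefore gives a system with this normal form.

Finally, $\mathcal N(p)$ and $aP=LP$ determine each other. Each row of $L$ has an entry fixed by (2), so $LP$ determines $L$. ∎

*Proof of Proposition 2.3.* Suppose an induced cycle contains $n\ge3$ queries. Each of its $n$ keys is seen by exactly two of these queries, and those two must be consecutive among the $n$ in the given order. This gives $n$ distinct consecutive pairs, but only $n-1$ exist. ∎

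### A.2 Section 3

*Proof of Theorem 3.1.* Identify $\mathbb R^\Omega$ with the matrices vanishing outside $\Omega$. Let $\mathcal B$ be the image of the map $(u,v)\mapsto(u_i+v_j)_{(i,j)\in\Omega}$. The kernel consists of the pairs for which $u_i=-v_j$ is constant on each component, so $\dim\mathcal B=2V-c$. Every component contains a key. Hence each element of $\mathcal B$ is uniquely of the form $u_i+\beta_j$ with $\beta$ summing to zero on each component.

The complement $\mathcal B^\perp$ consists of the $Y\in\mathbb R^\Omega$ with $Y1=Y^\top1=0$, and has dimension $|\Omega|-2V+c$. These two equations say exactly that $\log K=\operatorname{sym}Y$ and $\zeta=\operatorname{skew}Y$ have zero row sums.

We obtain a unique decomposition $\log A_{ij}=Y_{ij}+u_i+\beta_j$ on $\Omega$. Two scores induce the same head exactly when they differ by row constants on $\Omega$, which gives existence and uniqueness. Symmetric and skew-symmetric matrices are orthogonal, and a matrix with zero column sums is orthogonal to $1\beta^\top$. The map $(Y,\beta)\mapsto A$ is smooth, and its inverse is linear in $\log A$. ∎

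We use one external result. A *nest point* of a set family is a point such that the members containing it form a chain under inclusion. **Every totally balanced family on a nonempty finite set has a nest point** (Brouwer & Kolen, 1980; Anstee & Farber, 1984).

If the ground set has at least two points, there are at least two nest points. To see this, adjoin the ground set to the family and glue two copies of the result at a nest point $x$. No cycle can cross between the copies, so the glued family is totally balanced. Its nest point cannot be $x$, and so gives a second nest point of the original family.

The structure of maximal totally balanced families is due to Anstee (1983) and Lehel (1985). We prove the properties that we need.

**Lemma A.1.** *The family $\mathcal F$ contains $[V]$ and all singletons. Each $C\in\mathcal F$ with $|C|\ge2$ has two distinct elements $x,z$, called its ends, with the following properties. Write $C_0=C\setminus\{x,z\}$.*

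1. *Both $C-x$ and $C-z$ belong to $\mathcal F$.*
2. *Every member containing $x$ and $z$ contains $C$. Consequently, at most $\binom V2$ members have two or more elements.*
3. *There is a key set $J$ with $J\cap C=\{z\}$ such that every member not containing $C$ is either disjoint from $J$ or contained in $J\cup C_0$.*
4. *For $2\le r\le|C|$, exactly $|C|-r+1$ members of size $r$ lie in $C$. They can be ordered so that each one after the first contains exactly one new key.*

*Proof.* Neither $[V]$ nor a singleton can occur in a cycle, so maximality puts them in $\mathcal F$. The trace $\{E\cap C:E\in\mathcal F\}$ is totally balanced. Let $x,z$ be two of its nest points.

(1) Suppose that adding $C-x$ creates a cycle, with $E_n=C-x$. Then $v_1,v_n\in C$. If some $v_t\notin C$, take the nearest indices $t'<t<t''$ with $v_{t'},v_{t''}\in C$. The sets $E_{t'},\dots,E_{t''-1},C$ then form a cycle in $\mathcal F$, which is impossible. So $C$ contains every $v_t$, which forces $n=3$ and $v_2=x$. Now $E_1\cap C$ and $E_2\cap C$ are incomparable and both contain $x$, a contradiction. Maximality gives $C-x\in\mathcal F$, and the same argument applies to $z$.

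(2) If $x,z\in E$, then $E\cap C$ and $C-z$ both contain $x$, so they are comparable. Since $z\in E$, it follows that $E\supseteq C$. In particular, a member is determined by its ends.

(3) Join two keys outside $C_0$ when they lie in a common member that does not contain $C$. Let $J$ be the component of $z$. If $x\in J$, a shortest path from $x$ to $z$ has at least two edges, by (2). Each member defining an edge of this path contains exactly two of its vertices, and $C$ contains only its endpoints. These members and $C$ form a cycle. Hence $x\notin J$, and $J$ has the stated properties.

(4) We use induction on $|C|$, the case $|C|=r$ being immediate. For $|C|>r$, there are $|C|-r$ members of size $r$ in $C-x$, and they cover $C-x$. The members inside $C$ that contain $x$ form a chain, so at most one has size $r$. One exists, because we can repeatedly delete an end other than $x$. Place it last. ∎

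Given systems $p,p'$ and an invertible affine map $\phi$, call key $j$ *matched* if $k'_j=\phi(k_j)$, and query $i$ *matched* if $h'_i\circ\phi=h_i$. In the next lemma, spanning refers to $p$.

**Lemma A.2.**

1. *If $L_{ij}=L'_{ij}$ for all $j$ in a spanning set of matched keys, then query $i$ is matched. The same holds with queries and keys exchanged.*
2. *If $L=L'$ on $R\times C$, where the queries $R$ and the keys $C$ both span, then some $\phi$ matches all of $R\cup C$.*

*Proof.* (1) The affine functions $h'_i\circ\phi$ and $h_i$ agree on a spanning set, so they are equal. In the other case, $h_i(\phi^{-1}(k'_j))=h_i(k_j)$ for a spanning set of queries, so $\phi^{-1}(k'_j)=k_j$.

(2) Choose $d$ queries in $R$ that form a basis in $p$. Their affine functions in the two systems define maps $G,G':\mathbb R^d\to\mathbb R^d$, with $G$ invertible. Since $G'(k'_j)=G(k_j)$ for $j\in C$, the map $G'$ is onto and hence invertible. Then $\phi=G'^{-1}\circ G$ matches $C$, and it matches $R$ by (1). ∎

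**Lemma A.3.** *On any mask, if $p$ has no loose separator, then every finite sequence of hinges and slides starting at $p$ preserves $L$.*

*Proof.* We may assume that some pair $(i,j)$ is hidden. The neighbors of query $i$ form a separator consisting of keys, and the neighbors of key $j$ form one consisting of queries. So the keys of $p$ span, and so do its queries.

Each $\Omega_{i'}$ is either a separator or the set of all keys. It therefore spans, and every slide is trivial. For a hinge with $\phi\ne\mathrm{id}$, the set $\partial U$ is loose and hence is not a separator. No query–key pair then has one vertex in $U$ and the other outside $U\cup\partial U$, so $L$ is unchanged.

By Lemma A.2(2), the new system is a global affine image of $p$. It again has no loose separator, and the claim follows by induction. ∎

*Proof of Theorem 3.2, part 1.* We have seen that the moves preserve $A$. Conversely, let $p'$ induce $A$. For a key set $C$, define the space of affine relations

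$$D(C)=\Big\{\lambda\in\mathbb R^V:\ \operatorname{supp}\lambda\subseteq C,\ \sum_j\lambda_j=0,\ \sum_j\lambda_jk_j=0\Big\},$$

and define $D'(C)$ in the same way from $p'$. We go through $\mathcal F$ in order of nondecreasing size. At each member we apply at most one simple hinge, to $p$ or to $p'$, so that $D=D'$ on that member and on all earlier ones. For singletons both spaces are zero.

Let $C$ be the next member, with $x,z,C_0,J$ as in Lemma A.1. Suppose $D(C)\ne D'(C)$. After exchanging the systems if necessary, choose $\lambda\in D'(C)\setminus D(C)$. The spaces agree on $C-x$ and on $C-z$, so $\lambda_x\lambda_z\ne0$. Scale $\lambda$ so that $\lambda_z=-1$.

The key $k_x$ is not in the affine hull of the keys in $C_0$. Otherwise there would be $\mu\in D(C-z)=D'(C-z)$ with $\mu_x=\lambda_x$. Then $\lambda-\mu\in D'(C-x)=D(C-x)$, which gives $\lambda\in D(C)$. The same argument applies to $k_z$. A vector space is not a union of two proper subspaces, so there is an affine function $\ell$ with

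$$\ell(k_j)=0\ \ (j\in C_0),\qquad \ell(k_x)\ne0,\qquad \ell(k_z)=1.$$

Put $u=\sum_j\lambda_jk_j$ and $\phi(y)=y+\ell(y)u$. Since $\sum_j\lambda_j=0$, the determinant of the linear part of $\phi$ is

$$1+\sum_j\lambda_j\ell(k_j)=\lambda_x\ell(k_x)\ne0.$$

The map $\phi$ fixes the keys in $C_0$. It also fixes each query $i$ with $C\subseteq\Omega_i$, because

$$\langle q_i,u\rangle=\sum_{j\in C}\lambda_j\log A_{ij}=\sum_{j\in C}\lambda_jh'_i(k'_j)=0.$$

Let $U$ consist of $J$ and all queries that see a key of $J$ but do not see all of $C$. By Lemma A.1(3), $\partial U$ contains only keys of $C_0$ and queries that see all of $C$. Applying $\phi$ to $U$ is therefore a simple hinge.

An earlier member of $\mathcal F$ does not contain $C$. Its keys are thus either all unchanged or all transformed by $\phi$, and its affine relations are preserved. Within $C$ only $k_z$ moves, to $k_z+u$, so $\lambda$ becomes a relation of $p$. Since $\lambda_z\ne0$, both $D(C)$ and $D'(C)$ now equal $D(C-z)+\mathbb R\lambda$. This completes the step.

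After at most $\binom V2$ hinges, $D([V])=D'([V])$. The assignment $k_j\mapsto k'_j$ then extends to an affine bijection between the affine hulls, and hence to an invertible affine map of $\mathbb R^d$. One global hinge makes the keys equal, and at most $V$ slides make the queries equal. Finally, undo the hinges that were applied to $p'$. The inverse of a simple hinge is simple, so the count is as stated. ∎

*Proof of Theorem 3.2, part 2.* If there is no loose separator, uniqueness follows from part 1, Lemma A.3, and Proposition 2.2.

Conversely, let a loose set $\Sigma$ separate query $i$ from key $j$. If $\operatorname{rank}aP<d$, then $(a+e_ie_j^\top)P$ is the sum of a second normal form of rank at most $d$. We may therefore assume $\operatorname{rank}aP=d$, so that the queries span and the keys span.

If some $\Omega_{i'}$ does not span, add to $h_{i'}$ a nonzero affine function that vanishes on its keys. If the neighbors of some key do not span, translate that key by a nonzero vector orthogonal to them. Either operation preserves (2) and changes $L$. We may therefore also assume that the neighbors of every vertex span.

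Choose $u\ne0$ orthogonal to the queries in $\Sigma$, and a nonzero affine function $\ell$ that vanishes on the keys in $\Sigma$. Call a query *active* if $\langle q,u\rangle\ne0$, and a key *active* if $\ell(k)\ne0$. Active vertices lie outside $\Sigma$, and every vertex has an active neighbor. So every component of $\Gamma-\Sigma$ contains an active query and an active key.

Let $U$ be the component of key $j$. Take an active key $j'\in U$ and an active query $i'$ in the component of query $i$. For small $t\ne0$, applying $y\mapsto y+t\ell(y)u$ to $U$ is a hinge. It changes $L_{i'j'}$ by $t\ell(k_{j'})\langle q_{i'},u\rangle\ne0$, and so changes the normal form. ∎

The next proof describes the keys by relations of smallest support, a device also used by Pimentel-Alarcón et al. (2015).

*Proof of Theorem 3.2, part 3.* Order the members of $\mathcal F$ of size $d+2$ as in Lemma A.1(4). Declare one key of the first member to be new, and pin its other $d+1$ keys to a fixed affine basis. By Lemma A.2(2), each normal form under consideration comes from exactly one pinned system $p'$. This correspondence is smooth in both directions: the logits at the pinned keys give the $h'_i$, and the remaining keys solve nonsingular linear systems.

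For each member $C$ of size $d+2$, let $\lambda^C\in D'(C)$ be the unique relation with coefficient $-1$ at the new key. It lies in the $d$-dimensional affine space $\Lambda_C$ of vectors that are supported on $C$, sum to zero, and have this normalization. The $\lambda^C$ determine the keys one at a time. They are smooth coordinates that identify the pinned key configurations in general position with an open subset of $\prod_C\Lambda_C$.

Given such keys, a function $h'_i$ satisfying (2) exists exactly when $(\log A_{ij})_{j\in\Omega_i}$ annihilates $D'(\Omega_i)$. This space has dimension $(|\Omega_i|-d-1)_+$. By Lemma A.1(4), that is the number of $\lambda^C$ with $C\subseteq\Omega_i$. These relations are independent, since each involves a new key, so they form a basis. The conditions on the keys thus separate into one linear system for each $C$:

$$\sum_{j\in C}\lambda^C_j\log A_{ij}=0\qquad\text{whenever }C\subseteq\Omega_i.$$

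In terms of the original system $p$, the left side is $\langle q_i,\sum_j\lambda_j^Ck_j\rangle$. By general position, $\lambda\mapsto\sum_j\lambda_jk_j$ is an affine bijection from $\Lambda_C$ onto $\mathbb R^d$, and the queries involved have rank $\min(d,\nu(C))$. The solutions form an affine space of dimension $(d-\nu(C))_+$.

Once the keys are chosen, $h'_i$ is parameterized by its values at $(d+1-|\Omega_i|)_+$ fixed keys outside $\Omega_i$. General position is an open condition on all these parameters, and $p$ satisfies it. Adding the dimensions gives (4). ∎

*Proof of Proposition 3.3.* Keep the vertices of an induced cycle with $n\ge3$ queries and $n$ keys. Take $d=1$, all $q_i=1$, and distinct keys. A separator of a cycle has at least two vertices, so it contains a query or two keys. It is therefore not loose.

Choose distinct numbers $k'_j$ that are not an affine image of the $k_j$, which is possible because $n\ge3$. Each query sees two keys, so there are affine functions $h'_i$ satisfying (2). By Lemma A.2(2), $L'\ne L$, so part 2 fails. By Lemma A.3, hinges and slides cannot lead from $p$ to $p'$, so part 1 fails as well. ∎

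### A.3 Section 4

Fix a hidden pair $(i,j)$ of a chordal mask. A *region* is a connected vertex set $M$ containing key $j$ for which there is a connected set $U$ containing query $i$ with

$$U\cap(M\cup\partial M)=\emptyset,\qquad \partial M\subseteq\partial U.$$

The boundary of a region separates $i$ from $j$. The first step of the next proof is a standard argument about separators in chordal bipartite graphs; compare Kloks & Kratsch (1995).

**Lemma A.4.** *Let $M$ be a region. Let $Z\ne\emptyset$ be the set of all keys in $\partial M$ or the set of all queries in $\partial M$. Then the set $X$ of vertices of $M$ adjacent to all of $Z$ is nonempty. If $j\notin X$, the component $M'$ of $j$ in $M\setminus X$ is a region, and $\partial M'\subseteq\partial M\cup X$.*

*Proof.* We first show that a connected set $M''\subseteq M$ meets $X$ whenever every vertex of $Z$ has a neighbor in $M''$. Take $v_0\in M''$ with the most neighbors in $Z$, and suppose it is not adjacent to some $z\in Z$. Let $v_0,\dots,v_n$ be a shortest path in $M''$ to a neighbor of $z$. By the choice of $v_0$, some $z'\in Z$ is adjacent to $v_0$ but not to $v_n$. Let $v_r$ be the last neighbor of $z'$ on the path. Then $z',v_r,\dots,v_n,z$ is an induced path with at least four edges.

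Close this path by a shortest path from $z$ to $z'$ with interior in $U$. There are no edges between $U$ and $M$, so we obtain an induced cycle of length at least six. This contradiction proves the claim.

Taking $M''=M$ shows that $X\ne\emptyset$. Since $M'$ does not meet $X$, some $z\in Z$ has no neighbor in $M'$. Then

$$\partial M'\subseteq(\partial M\setminus\{z\})\cup X\subseteq\partial(U\cup\{z\}).$$

The set $U\cup\{z\}$ is connected and disjoint from $M'\cup\partial M'$, so $M'$ is a region. ∎

*Proof of Theorem 4.1.* (1) Let $p'$ induce the same head as $p$. By hypothesis, the boundary of every region contains spanning keys or spanning queries of $p$. Let $M_0$ be the component of key $j$ after query $i$ and its neighbors are deleted. It is a region with $U=\{i\}$, and $\partial M_0\subseteq\Omega_i$ contains no queries.

As long as the queries in $\partial M_t$ do not span, the keys $Z_t$ in $\partial M_t$ do. Apply Lemma A.4 to $Z_t$. The set $X$ consists of queries, so it does not contain $j$, and we obtain a smaller region $M_{t+1}$. By induction, $Z_{t+1}\subseteq Z_t\subseteq\Omega_i$, and every query in $\partial M_{t+1}$ sees all of $Z_t$.

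The regions shrink strictly, so for some $t$ the queries $R$ in $\partial M_{t+1}$ span. The block $(R\cup\{i\})\times Z_t$ is visible. Lemma A.2(2) gives a map $\phi$ that matches query $i$ and all of $\partial M_{t+1}$.

Keep this $\phi$. Given a region with matched boundary, apply Lemma A.4 to a spanning side $Z$ of that boundary. Every vertex of $X$ is matched, by Lemma A.2(1). Either $j\in X$, or we obtain a smaller region with matched boundary. Eventually $j$ is matched, and

$$L'_{ij}=h'_i(\phi(k_j))=h_i(k_j)=L_{ij}.$$

(2) In general position, a set is loose exactly when it has at most $d-1$ queries and at most $d$ keys. Sufficiency therefore follows from (1).

Suppose such a set $\Sigma$ separates $i$ from $j$. General position gives a vector $u$ orthogonal to the queries of $\Sigma$ with $\langle q_i,u\rangle=1$. It also gives an affine function $\ell$ that vanishes on the keys of $\Sigma$ with $\ell(k_j)=1$. The map $y\mapsto y+t\ell(y)u$ is invertible for all but at most one $t$. Applied to the component of $j$ in $\Gamma-\Sigma$, it is a hinge that adds $t$ to $L_{ij}$. ∎

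*Proof of Corollary 4.2.* The joint mask is chordal by Proposition 2.3. Each query sees its own position, so the normal form of a head on $T$ is determined exactly when all its logits on $T\times T$ are. We apply Theorem 4.1(2), noting that $g(m-1)\le d-1<gm$.

*Necessity.* Take the query of the given head at $i=\min T$ and the key $j=\max T$. Then $j>i$ and $j>s$. If $i\le d$, the set $\Omega_i$ is loose and separates them. If $j>V-m+1$ or $w<m$, then key $j$ is seen from at most $m-1$ positions, so its neighbors form a loose separating set.

It remains to treat $w\ge m$ and $w+s\le d+m$. Let $\Sigma$ consist of the sink keys, the keys at positions $i+m-w+1,\dots,i$, and all queries at positions $i+1,\dots,i+m-1$. Positions outside $[V]$ are ignored. This set has at most $s+w-m\le d$ keys and at most $d-1$ queries. In $\Gamma-\Sigma$, no edge joins a position at most $i$ to a position greater than $i$. So $\Sigma$ is loose and separates the pair.

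*Sufficiency.* The condition on $T$ implies $V\ge d+m$. Delete any set of at most $d-1$ queries and at most $d$ keys. At most $m-1$ positions lose all their queries.

Two queries at positions $t,t'$ with $d+1\le t\le t'\le t+m$ have at least $\min(t,s+w-m)\ge d+1$ keys in common, and one of these survives. Hence all surviving queries at positions $d+1$ or later lie in one component.

Every key $j\le V-m+1$ is seen from $m$ such positions. If $j\ge d+1$, take $j,\dots,j+m-1$. If $j\le d$, take $d+1,\dots,d+m$; these positions see all earlier keys because $d+m\le w+s$. So every surviving key $j\le V-m+1$ lies in the same component. No loose set separates a query of $T$ from a key of $T$. ∎

*Proof of Corollary 4.3.* The intervals of $[V]$ form a totally balanced family, by the argument for Proposition 2.3. This family contains every $\Omega_i$, all singletons, and $\binom V2$ larger sets, so it is maximal by Lemma A.1(2). On the intervals of size $d+2$, the function $\nu$ takes each of the values $1,\dots,V-d-1$ once. Since $|\Omega_i|=i$, formula (4) gives

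$$\delta=\binom d2+\binom{d+1}2=d^2.\qquad∎$$
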